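# Nash Equilibrium Seeking by Gossip in Strictly Monotone Games on Graphs: A Short Pathwise Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the gossip algorithm of Salehisadaghiani and Pavel for games whose costs are coupled through an interference graph. Their main theorem gives almost sure convergence to the Nash equilibrium. It assumes compact convex action sets, a strictly monotone Lipschitz pseudo-gradient, step sizes reciprocal to the players' update counts, and a communication graph lying between the connected interference graph and one of its maximal triangle-free spanning subgraphs. We give an elementary proof under the same assumptions, with no communication matrix, eigenvalue estimate or martingale. The proof compares iteration $k$ with iteration $\lceil e^{-h}k\rceil$: between the two, every player's step sizes add up to $h+o(1)$. It gives convergence along every schedule in which each communication link has a positive limiting frequency. Probability enters only through the strong law of large numbers.

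## I. Introduction

In many networked games, such as those among users of a wireless network, a player's cost depends on only a few other players. An *interference graph* records these dependencies [1]. When a player cannot observe the actions that matter to him, he has to estimate them from messages sent over a *communication graph*, which may be sparser still.

Salehisadaghiani and Pavel [2] proposed a gossip algorithm for this setting. At each iteration, two neighbors average the estimates they have in common, and each takes a projected gradient step. Their main result [2, Theorem 2] is that the actions converge almost surely to the Nash equilibrium, under Assumptions 1–5 below and with step sizes reciprocal to the update counts. The purpose of this paper is a simpler proof of that result.

*Literature review.* Gossip methods with these step sizes were analyzed for aggregative games in [3] and for complete interference graphs in [4]. The proof of [2, Theorem 2] appears in the extended version [5], which is the work closest to ours. It bounds an eigenvalue associated with a generalized communication matrix, deduces that the disagreement among the estimates is square summable, and applies a supermartingale convergence theorem. The same plan is followed for digraphs in [6]. A deterministic convergence proof is given in [7], for a different algorithm in aggregative games with bounded activation intervals. General designs in which each action is estimated over its own connected subnetwork are studied in [8].

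Our argument draws on several known ideas. Treating each player as a leader whom the estimates of his action follow is the viewpoint of [9]. The fact that step sizes read from local clocks can equalize the progress of asynchronous components is due to Borkar [10]; see also [11]. The counting argument in Theorem 1 adapts an observation of Lorenz [12, Proposition 4]: under mutual averaging, the smallest positive weight can drop only when a new weight becomes positive. Elementary deterministic proofs for stochastic approximation appear in [13]. Examining an extreme value of a Lyapunov function on the limit set is familiar from the dynamical systems approach [14].

Here we combine these ideas into a direct proof that invokes none of the results just cited. One computation with harmonic sums is used twice, first for the estimates and then for the actions. The estimation errors only have to tend to zero, so no rate or summability bound on them is needed.

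### A. Graph Theory Notions

Graphs are finite and simple. The subgraph *induced* by a vertex set $U$ consists of $U$ and all edges with both ends in $U$. A *maximal triangle-free spanning subgraph* of $G$ contains every vertex of $G$, has no triangle, and acquires a triangle when any further edge of $G$ is added. Every graph has one, obtained by adding edges greedily.

## II. Problem Statement

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. The interference graph $G_I$ and the communication graph $G_C$ both have vertex set $V$. Write $N_I(i)$ for the set of neighbors of $i$ in $G_I$, and put $\tilde N_I(i):=N_I(i)\cup\{i\}$.

Player $i$ chooses an action in $\Omega_i\subset\mathbb R$. Let $\Omega:=\prod_{j\in V}\Omega_j$ and $\Omega^i:=\prod_{j\in\tilde N_I(i)}\Omega_j$. For $x\in\Omega$, let $x^i\in\Omega^i$ be its restriction to $\tilde N_I(i)$. The cost of player $i$ is $J_i(x^i)$, and we set
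$$F_i:=\nabla_{x_i}J_i:\Omega^i\to\mathbb R,\qquad F(x):=[F_i(x^i)]_{i\in V}.$$

**Definition 1.** A point $x^*\in\Omega$ is a *Nash equilibrium* if no player can lower his cost by changing only his own action.

The hypotheses are those of [2], with the same numbering.

**Assumption 1.** The interference graph is undirected and connected.

**Assumption 2.** $G_m\subseteq G_C\subseteq G_I$ for some maximal triangle-free spanning subgraph $G_m$ of $G_I$.

This includes the case $G_C=G_I$, which [2] lists separately.

**Assumption 3.** Each $\Omega_i$ is a non-empty compact interval. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$.

**Assumption 4.** $(F(x)-F(y))^T(x-y)>0$ for all distinct $x,y\in\Omega$.

**Assumption 5.** Each $F_i$ is $\sigma_i$-Lipschitz in $x_i$ and $L_i$-Lipschitz in the remaining variables, for some constants $\sigma_i,L_i$.

We use Assumption 5 only to know that each $F_i$ is continuous. By compactness, there is then $C>0$ with $|F_i|\le C$ for all $i$.

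Let $T_K$ denote Euclidean projection onto $K$. By convexity, $x^*$ is a Nash equilibrium if and only if $F(x^*)^T(y-x^*)\ge0$ for all $y\in\Omega$, that is, $x^*=T_\Omega[x^*-F(x^*)]$. Brouwer's theorem provides such a point, and Assumption 4 gives
$$\sum_{i\in V}F_i(y^i)(y_i-x_i^*)=F(y)^T(y-x^*)>0\qquad\forall y\in\Omega\setminus\{x^*\}.\tag{1}$$
A second equilibrium $y$ would satisfy $F(y)^T(y-x^*)\le 0$, so $x^*$ is unique.

## III. Asynchronous Gossip-Based Algorithm

We recall the algorithm of [2]. Player $i$ stores a temporary estimate $\tilde x^i_l(k)$ for each $l\in\tilde N_I(i)$. His own entry is his action: $\tilde x^i_i(k)=x_i(k)$.

1- ***Initialization Step:*** The vectors $\tilde x^i(1)\in\Omega^i$ are arbitrary.

2- ***Gossiping Step:*** At iteration $k\ge1$, an edge $\{i_k,j_k\}$ of $G_C$ is activated. Each endpoint $i$, with partner $i'$, computes
$$\hat x^i_l(k)=\tfrac12\big(\tilde x^i_l(k)+\tilde x^{i'}_l(k)\big),\qquad l\in N_I(i)\cap\tilde N_I(i').\tag{2}$$
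For all other entries and all other players, $\hat x^i_l(k)=\tilde x^i_l(k)$. In particular, nobody averages his own action, so $\hat x^i_i(k)=x_i(k)$.

3- ***Local Step:*** Let $\nu_k(i)$ count the iterations $t\le k$ with $i\in\{i_t,j_t\}$. Giving idle players a zero step, put
$$\alpha_{k,i}:=\begin{cases}1/\nu_k(i),&i\in\{i_k,j_k\},\\0,&\text{otherwise.}\end{cases}\tag{3}$$
Then, for every $i\in V$,
$$x_i(k+1)=T_{\Omega_i}\big[x_i(k)-\alpha_{k,i}F_i(\hat x^i(k))\big],\tag{4}$$
and $\tilde x^i_l(k+1)=\hat x^i_l(k)$ for $l\in N_I(i)$.

By convexity, all estimates of $x_l$ remain in $\Omega_l$.

We call the sequence of activated edges the *schedule*. In *random gossip*, these edges are independent and identically distributed, and each edge of $G_C$ has positive probability. This covers the rule spelled out in [5], where a uniformly chosen player contacts a uniformly chosen neighbor.

**Definition 2.** A schedule is *regular* if, for every edge of $G_C$, the fraction of the first $k$ iterations that activate it tends to a positive limit as $k\to\infty$.

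By the strong law of large numbers, the schedule of random gossip is almost surely regular.

## IV. Convergence for Diminishing Step Size

Throughout this section, Assumptions 1–5 hold and the step sizes are given by (3). We fix an initialization and a regular schedule, so that all sequences are deterministic. The argument has two parts:

1. The estimates approach the current actions (Theorem 1).
2. A limit point of the actions that is farthest from $x^*$ must equal $x^*$ (Theorem 2).

We begin with the only consequence of Assumption 2 that is needed.

**Lemma 1.** *For every $j\in V$, the subgraph of $G_C$ induced by $\tilde N_I(j)$ is connected.*

*Proof.* Let $i\in N_I(j)$. If $\{i,j\}$ is an edge of $G_m$, it is an edge of $G_C$. Otherwise, by maximality, $G_m$ contains edges $\{i,l\}$ and $\{l,j\}$ for some $l$. Both belong to $G_C$, and $l\in N_I(j)$ because $G_m\subseteq G_I$. ∎

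For $h>0$, we look back from iteration $k$ to iteration
$$s=s(k):=\lceil e^{-h}k\rceil,$$
and measure the motion of the actions in between by
$$\delta(k):=\max_{s\le t\le k}\|x(t)-x(k)\|_\infty .$$
Note that $s(k)\to\infty$ as $k\to\infty$.

**Lemma 2.** *For fixed $h>0$, the following hold as $k\to\infty$.*

*i) $\sum_{t=s}^{k-1}\alpha_{t,i}\to h$ and $\sum_{t=s}^{k-1}\alpha_{t,i}^2\to0$ for every $i\in V$.*

*ii) $\limsup_k\delta(k)\le Ch$.*

*iii) For large $k$, the iterations $s,\dots,k-1$ split into $N$ consecutive blocks, each of which activates every edge of $G_C$.*

*Proof.* i) By Assumption 1 and Lemma 1, player $i$ lies on an edge of $G_C$. Hence $\nu_k(i)/k$ has a positive limit. Put $a:=\nu_{s-1}(i)$ and $b:=\nu_{k-1}(i)$, so that $a\to\infty$ and $b/a\to e^h$. The non-zero steps in the sum are exactly $\frac1{a+1},\dots,\frac1b$. They add up to $\log(b/a)+o(1)$, and their squares add up to at most $1/a$.

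ii) Projection is non-expansive, so $|x_i(t+1)-x_i(t)|\le C\alpha_{t,i}$. Now apply i).

iii) Cut $[e^{-h}k,k)$ into $N$ equal half-open intervals. An edge with limiting frequency $q>0$ is activated $q(1-e^{-h})k/N+o(k)$ times in each. ∎

**Theorem 1.** *Under Assumptions 1–5, with step sizes (3) and a regular schedule, $\hat x^i(k)-x^i(k)\to0$ for every $i\in V$.*

*Proof.* Fix $j\in V$. Let $U:=\tilde N_I(j)$ be the set of players who store a value for $x_j$, and put
$$r(k):=\max_{i\in U}|\tilde x^i_j(k)-x_j(k)|.$$
This sequence is bounded. By (2), $|\hat x^i_j(k)-x_j(k)|\le r(k)$ for $i\in U$, so it suffices to show that $r(k)\to0$.

Fix $h>0$ and a large $k$. For $i\in U$ and $s\le t\le k$, let $d_i(t):=|\tilde x^i_j(t)-x_j(k)|$. For player $j$ himself, $d_j(t)\le\delta(k)$ throughout. For $i\ne j$, the value $d_i$ changes only when $i$ gossips with some $i'\in U$, and then
$$d_i(t+1)\le\tfrac12\big(d_i(t)+d_{i'}(t)\big).\tag{5}$$
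Since $d_i(s)\le\delta(k)+r(s)$, induction on $t$ gives
$$d_i(t)\le\delta(k)+r(s)\qquad\forall i\in U.\tag{6}$$

We improve this bound for the players who have heard from $j$, directly or indirectly, since iteration $s$. Put $S_s:=\{j\}$. If the pair $\{i_t,j_t\}$ lies in $U$ and meets $S_t$, put $S_{t+1}:=S_t\cup\{i_t,j_t\}$. Otherwise put $S_{t+1}:=S_t$. We claim that, for $s\le t\le k$,
$$d_i(t)\le\delta(k)+\big(1-2^{-|S_t|}\big)r(s)\qquad\forall i\in S_t.\tag{7}$$
This always holds for $i=j$, which settles $t=s$. The right-hand side is non-decreasing in $t$. In passing from $t$ to $t+1$, we therefore need only consider a player $i\ne j$ in an active pair that lies in $U$ and meets $S_t$.

- If both members of the pair are in $S_t$, then (5) preserves (7).
- If exactly one is, apply (7) to that member and (6) to the other. Then (5) gives $d_i(t+1)\le\delta(k)+(1-2^{-|S_t|-1})r(s)$, and $|S_{t+1}|=|S_t|+1$.

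This proves (7).

If $S_t\ne U$ at the start of one of the blocks of Lemma 2 iii), then Lemma 1 provides an edge of $G_C$ from $S_t$ to $U\setminus S_t$. This edge is activated during the block, so the set has grown by the end of the block. There are $N$ blocks, so $S_k=U$, and (7) yields
$$r(k)\le\delta(k)+(1-2^{-N})\,r(s).$$
Thus $R:=\limsup_k r(k)$ satisfies $R\le Ch+(1-2^{-N})R$, that is, $R\le2^NCh$. Since $h>0$ is arbitrary, $R=0$. ∎

We now prove the main result. Its last sentence is [2, Theorem 2].

**Theorem 2.** *Under Assumptions 1–5 and with step sizes (3), $x(k)\to x^*$ for every initialization and every regular schedule. In particular, under random gossip, $x(k)\to x^*$ almost surely.*

*Proof.* Put $D(k):=\|x(k)-x^*\|_2^2$ and $\Lambda:=\limsup_kD(k)<\infty$. Suppose that $\Lambda>0$. By compactness, there is an infinite set $\mathcal K$ of iterations along which $D(k)\to\Lambda$ and $x(k)\to y$ for some $y\in\Omega\setminus\{x^*\}$.

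By (1), we can choose real numbers $c_i<F_i(y^i)(y_i-x_i^*)$ with $\sum_ic_i>0$. By continuity, there is $h>0$ such that, for every $i\in V$,
$$F_i(u)(u_i-x_i^*)\ge c_i\qquad\text{whenever }u\in\Omega^i\text{ and }\|u-y^i\|_\infty\le2Ch.\tag{8}$$
Define $s$ and $\delta(k)$ with this $h$. For $s\le t<k$,
$$\|\hat x^i(t)-y^i\|_\infty\le\|\hat x^i(t)-x^i(t)\|_\infty+\delta(k)+\|x(k)-y\|_\infty .$$
Let $k\to\infty$ in $\mathcal K$. The first term on the right tends to zero uniformly in $t\ge s$, by Theorem 1. The second has upper limit at most $Ch$, by Lemma 2 ii), and the third tends to zero. So for all large $k\in\mathcal K$, (8) applies to $u=\hat x^i(t)$ for all $i\in V$ and $s\le t<k$.

Recall that $\hat x^i_i(t)=x_i(t)$. By (4), non-expansiveness of the projection, and (8),
$$
\begin{aligned}
(x_i(t+1)-x_i^*)^2&\le\big(x_i(t)-x_i^*-\alpha_{t,i}F_i(\hat x^i(t))\big)^2\\
&\le(x_i(t)-x_i^*)^2-2c_i\alpha_{t,i}+C^2\alpha_{t,i}^2 .
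\end{aligned}
$$
Summing over $i\in V$ and $s\le t<k$ gives
$$D(k)\le D(s)-2\sum_{i\in V}c_i\sum_{t=s}^{k-1}\alpha_{t,i}+C^2\sum_{i\in V}\sum_{t=s}^{k-1}\alpha_{t,i}^2 .$$
Along $\mathcal K$ we have $D(k)\to\Lambda$ and $\limsup D(s(k))\le\Lambda$. Lemma 2 i) therefore gives
$$\Lambda\le\Lambda-2h\sum_{i\in V}c_i<\Lambda,$$
a contradiction. Hence $\Lambda=0$. The last assertion follows because the schedule of random gossip is almost surely regular. ∎

## V. Comparison and Scope

The proof in [5] passes through four lemmas on $m\times m$ matrices, where $m=\sum_i|\tilde N_I(i)|$ (Lemmas 3–6 there). It then uses a supermartingale theorem (Lemma 7), three summability statements (Theorem 1, Corollary 1 and Lemma 8), and a conditional drift estimate with random step sizes.

Two observations remove these steps. First, the averaging never changes the value held by the owner of an action. Estimates can thus be compared with the action itself, and their network average need not be introduced. Second, a player's activation frequency cancels in the ratio $b/a$ of Lemma 2. All players therefore receive the same weight $h$ over a window, and (1) applies without taking expectations.

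The proof is qualitative. It does not reproduce the auxiliary summability bounds of [2, Theorem 1], and it does not address the constant step size analysis of [2, Section V].

**Remark 1.** Assumptions 2 and 5 were used only through Lemma 1 and the continuity of the $F_i$. Theorem 2 thus remains true when they are replaced by those two properties. For a complete $G_I$, this allows every connected undirected $G_C$, which is the setting of [4].

**Remark 2.** Along with the rule $\alpha_{k,i}=1/\nu_k(i)$, [2] records the conditions $\sum_k\alpha_{k,i}=\infty$ and $\sum_k\alpha_{k,i}^2<\infty$. These conditions alone cannot replace the rule. Take two adjacent players with $\Omega_1=\Omega_2=[-1,1]$ and
$$J_1=\tfrac14x_1^2+x_1x_2,\qquad J_2=\tfrac14x_2^2-x_1x_2 .$$
Then $F(x)=(\tfrac12x_1+x_2,\ \tfrac12x_2-x_1)$, and Assumptions 1–5 hold with $C=3/2$. Start at $(1,1)$ and let the players take turns being fast, in phases, beginning with player 1. The fast player uses step $1/k$ and the slow player uses step $2^{-k-3}$.

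A slow player who starts a phase at an endpoint stays within $3/16$ of it. By (2), the fast player's estimate is eventually within $1/4$ of that endpoint. His gradient then has a fixed sign and magnitude at least $1/4$, so he reaches an endpoint and remains there. End the phase once this has happened and his steps in the phase sum to at least 1.

Both summability conditions hold for both players. Yet successive phases end with $x_1=-1$, $x_2=-1$, $x_1=1$, $x_2=1$, and so on periodically, so the actions do not converge.

## VI. Conclusions

We have reproved the convergence theorem of [2] under its original assumptions and step sizes. Two upper-limit arguments over the same window, one for the estimation error and one for the distance to equilibrium, replace the spectral and supermartingale analysis. They also identify an explicit event of probability one on which the algorithm converges from every initialization: each communication link has a positive limiting frequency.
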